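# A Short Convergence Proof for First-Order Bi-Level MAML

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning looks for a parameter from which new tasks can be learned quickly. The FO-B-MAML algorithm of Chayti and Jaggi does this with first-order information only, by differencing the solutions of two perturbed training problems. Their main theorem bounds the number of clipped outer steps needed to reach a meta-gradient of norm $\varepsilon+b$. At inner precision $\delta$, the bias $b$ is $O(\lambda\delta^{1/2})$ for forward differences and $O(\lambda\delta^{2/3})$ for symmetric differences.

We give a short, self-contained proof. One secant identity yields both bias rates and the generalized smoothness, with no derivatives of the solution path. One descent inequality yields both the deterministic and the stochastic rate, with no case analysis and no outside convergence theorem. We also make explicit two conventions that the original statement needs, and show that neither can be dropped.

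## 1 Introduction

A learner that has seen many related tasks should need little data for the next one. MAML (Finn et al., 2017) pursues this goal by optimizing an initialization, at the price of differentiating through training. The bi-level formulation of Rajeswaran et al. (2019) removes the dependence on the training trajectory, but its meta-gradient contains an inverse Hessian. FO-B-MAML (Chayti and Jaggi, 2026) replaces this Hessian by a finite difference.

The main guarantee for this method is Theorem 1 of Chayti and Jaggi. Its proof has several separate parts:

- a computation for the forward bias, and another for smoothness;
- three implicit differentiations for the symmetric bias;
- a two-regime argument for the deterministic rate;
- an appeal to Theorem 3.2 of B. Zhang et al. (2020) for the stochastic rate.

The last two parts concern exact or unbiased gradients, so the bias still has to be carried through them. We replace the whole chain by two short arguments.

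**Contributions:**

1. **One identity for the inner problem.** Both estimators equal the exact meta-gradient formula with its Hessian and gradient replaced by averages. The forward bias and the smoothness follow by substitution, and the symmetric bias follows from the forward one.
2. **One inequality for the outer problem.** A single estimate covers small and large gradients, with or without sampling noise.
3. **A proof for the algorithm as it is run.** The argument includes the bias. It needs only a variance bound for task sampling and a first-moment bound for the inner solver.

## 2 Related Work

**Perturbation-based meta-gradients.** Differencing perturbed minimizers goes back to equilibrium propagation (Scellier and Bengio, 2017), whose symmetric version is due to Laborieux et al. (2021). Zucchet et al. (2022) applied the forward version to meta-learning and bounded its error under inexact solves. Kwon et al. (2023) analyzed the corresponding method for general bi-level problems. Chen et al. (2025) treat differences of every order, bounding higher derivatives in the perturbation through the Faà di Bruno formula.

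Our tools for the inner problem are classical: the integral mean value theorem, and the perturbation bound for linear systems that is standard in bi-level analysis (e.g., Ghadimi and Wang, 2018). Chayti and Jaggi also compare optimality conditions in their forward and smoothness bounds. We merge those two computations and deduce the symmetric bound from them.

**Clipping under generalized smoothness.** J. Zhang et al. (2020) introduced this smoothness condition. B. Zhang et al. (2020) obtained the stochastic rate quoted by Chayti and Jaggi, for unbiased and almost surely bounded noise. Their proof treats large and small gradients in separate series of lemmas. Koloskova et al. (2023) allow bounded variance, again by cases, but their bound contains a term of order $\varepsilon^{-5}$. El Bakkali El Kadi et al. (2025, Appendix D) prove a high-probability bound for unbiased heavy-tailed noise. For finite variance it has essentially the order of (12) below; see Liang and Luo (2026) for a comparison. We therefore claim no new rate for clipping.

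We borrow two ideas. Comparing a random step size with a deterministic one, so that the linear noise term vanishes, comes from the AdaGrad analysis of Ward et al. (2019). Aiming for a decrease that is linear in the gradient norm follows B. Zhang et al. (2020).

## 3 Preliminaries

### 3.1 The bi-level objective

Each task $i\in\{1,\dots,M\}$ has a training loss $\hat f_i$ and a test loss $f_i$ on $\mathbb R^d$. For $\lambda>0$ and a perturbation $\nu\in\mathbb R$, define

$$\phi^\star_{i,\nu}(\theta)=\arg\min_\phi\ \nu f_i(\phi)+\hat f_i(\phi)+\tfrac\lambda2\|\phi-\theta\|^2. \tag{1}$$

The meta-objective is

$$F=\frac1M\sum_{i=1}^M F_i,\qquad F_i(\theta)=f_i\big(\phi^\star_{i,0}(\theta)\big). \tag{2}$$

Throughout, $H_i:=\nabla^2\hat f_i+\lambda I$ is continuous with $H_i\succeq\mu I$, the gradient $\nabla f_i$ is $L_1$-Lipschitz, and $|\nu|L_1<\mu$. Problem (1) is then strongly convex. Matrices and tensors carry the operator norm.

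### 3.2 FO-B-MAML

Fix a task and a point $\theta$, and write $z_\nu=\phi^\star_{i,\nu}(\theta)$ and $z=z_0$. The two estimators of $\nabla F_i(\theta)$ are

$$g^{\rm For}_\nu=-\lambda\,\frac{z_\nu-z}{\nu},\qquad g^{\rm Sym}_\nu=-\lambda\,\frac{z_\nu-z_{-\nu}}{2\nu}. \tag{3}$$

The inner solver returns approximations $\tilde z_\alpha$ for $\alpha\in\{0,\pm\nu\}$. Conditionally on the past and on the sampled tasks, they satisfy

$$\mathbb E\|\tilde z_\alpha-z_\alpha\|\le\delta. \tag{4}$$

Let $\tilde g_i$ denote the estimator (3) computed from these approximations.

**Algorithm 1 (FO-B-MAML with ClippedGD).** Given $\theta_0$, a threshold $c>0$ and a step length $\gamma>0$, repeat for $t=0,\dots,T-1$:

1. Draw a uniformly random set $S_t$ of $B$ tasks.
2. Compute $g_t=\frac1B\sum_{i\in S_t}\tilde g_i$ at $\theta_t$.
3. Update
$$\theta_{t+1}=\theta_t-\gamma\,U(g_t),\qquad U(x)=\frac{x}{\max(c,\|x\|)}. \tag{5}$$

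Return $\bar\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

Update (5) is the usual clipped step with learning rate $\gamma/c$.

## 4 First-Order B-MAML Through Secants

Our starting point is to subtract optimality conditions instead of differentiating them. Define the averaged Hessian

$$H[x,y]=\int_0^1H_i\big(y+t(x-y)\big)\,dt\ \succeq\ \mu I .$$

**Proposition 1 (Secant identity).** *If $x=\phi^\star_{i,\alpha}(\theta)$ and $y=\phi^\star_{i,\alpha'}(\theta')$, then*

$$H[x,y]\,(x-y)=\lambda(\theta-\theta')-\alpha\nabla f_i(x)+\alpha'\nabla f_i(y). \tag{6}$$

*Consequently $F_i$ is differentiable, and*

$$\begin{aligned}
\nabla F_i(\theta)&=\lambda\,H_i(z)^{-1}\,\nabla f_i(z),\\
g^{\rm For}_\nu&=\lambda\,H[z_\nu,z]^{-1}\,\nabla f_i(z_\nu),\\
g^{\rm Sym}_\nu&=\lambda\,H[z_\nu,z_{-\nu}]^{-1}\,\tfrac12\big(\nabla f_i(z_\nu)+\nabla f_i(z_{-\nu})\big).
\end{aligned} \tag{7}$$

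*Moreover, for every symmetric matrix $A\succeq\mu I$ and every vector $q$,*

$$\mu\,\|\lambda A^{-1}q-\nabla F_i(\theta)\|\le\lambda\|q-\nabla f_i(z)\|+\|A-H_i(z)\|\,\|\nabla F_i(\theta)\|. \tag{8}$$

All three vectors in (7) have the form $\lambda A^{-1}q$. Each estimate we need on the inner problem is a choice of $A$ and $q$ in (8). Full proofs are in Appendix A.

## 5 Theoretical Analysis

We list the assumptions, derive the bias and smoothness bounds, and then state the convergence results.

### 5.1 Assumptions

**Assumption 1 (Training losses).** Each $\nabla^2\hat f_i$ is $\hat L_2$-Lipschitz, and $H_i\succeq\mu I$ for some $\mu>0$.

**Assumption 2 (Test losses).** Each $\nabla f_i$ is bounded in norm by $L_0$ and is $L_1$-Lipschitz.

**Assumption 3 (Symmetric estimator only).** Each $\nabla^3\hat f_i$ is $\hat L_3$-Lipschitz, and each $\nabla^2f_i$ is $L_2$-Lipschitz.

**Assumption 4 (Task similarity).** For all $\theta$, $\ \frac1M\sum_i\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le\zeta^2$.

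**Discussion of assumptions.** These are the conditions used in the proofs of Chayti and Jaggi. They also take $\hat f_i$ to be $\hat L_1$-smooth with $\lambda\ge2\hat L_1$. That gives $\mu=\lambda/2$, and we have no other use for it. Their bound on the inner gradient variance affects only the cost of achieving (4).

### 5.2 Estimator Bias and Smoothness

Set

$$\rho=\frac{L_0}{\mu},\qquad K=\frac{L_1+\rho\hat L_2}{\mu},\qquad C_1=K\rho,\qquad C_2=K^2\rho+\frac{\rho^2(L_2+\rho\hat L_3)}{2\mu}.$$

By (7), $\|\nabla F_i\|\le\lambda\rho$ everywhere.

**Proposition 2 (Bias).** *Under Assumptions 1 and 2, and Assumption 3 for the second bound,*

$$\|g^{\rm For}_\nu-\nabla F_i(\theta)\|\le\lambda C_1|\nu|,\qquad \|g^{\rm Sym}_\nu-\nabla F_i(\theta)\|\le\lambda C_2\nu^2. \tag{9}$$

By (3) and (4), inexact solves add at most $2\lambda\delta/|\nu|$ to the expected forward error and $\lambda\delta/|\nu|$ to the expected symmetric error. This gives the following.

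**Corollary 1 (Total bias).** *We have $\mathbb E\|\tilde g_i-\nabla F_i(\theta)\|\le\beta$, where*

$$\beta=\begin{cases}(C_1+2)\,\lambda\,\delta^{1/2}&\text{for the forward estimator with }\nu=\delta^{1/2},\\[2pt] (C_2+1)\,\lambda\,\delta^{2/3}&\text{for the symmetric estimator with }\nu=\delta^{1/3}.\end{cases} \tag{10}$$

The standing condition $\nu L_1<\mu$ loses nothing. If it fails, then $K\nu\ge1$, so $\beta\ge\lambda\rho$ and every point already satisfies $\|\nabla F\|\le\beta$.

**Proposition 3 (Generalized smoothness).** *Let $\ell_0=\lambda^2L_1/\mu^2$ and $\ell_1=\lambda\hat L_2/\mu^2$. Under Assumptions 1 and 2,*

$$\|\nabla F_i(\theta')-\nabla F_i(\theta)\|\le\big(\ell_0+\ell_1\|\nabla F_i(\theta)\|\big)\|\theta'-\theta\|,$$

*and $\nabla F$ is $\mathcal L$-Lipschitz with $\mathcal L=\ell_0+\lambda\rho\,\ell_1$. If Assumption 4 also holds, then for all $\theta,\theta'$,*

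$$\|\nabla F(\theta')-\nabla F(\theta)\|\le\big(\mathcal L_0+\mathcal L_1\|\nabla F(\theta)\|\big)\|\theta'-\theta\| \tag{11}$$

*with $\mathcal L_0=\ell_0+\ell_1\zeta$ and $\mathcal L_1=\ell_1$.*

For $\mu=\lambda/2$ we get $\ell_0=4L_1$ and $\ell_1=4\hat L_2/\lambda$. The original prints the factor $4$ in the denominator. This is a harmless slip, as the case $\hat f_i=0$, $F_i=f_i$ shows.

### 5.3 Convergence Results

Let $\Delta=F(\theta_0)-\inf F<\infty$ and $\tilde\sigma^2=\frac{M-B}{MB}\zeta^2$. Step counts are rounded up to a positive integer, and their $O(\cdot)$ hides only absolute constants.

**Theorem 1 (FO-B-MAML with ClippedGD).** *Let Assumptions 1, 2 and 4 hold, together with Assumption 3 for the symmetric estimator. Let $\mathcal L_0>0$ and $\mathcal L_1\ge0$ be any constants satisfying (11). For every $\varepsilon>0$, Algorithm 1 with the parameters (13) achieves $\mathbb E\|\nabla F(\bar\theta)\|\le\varepsilon+b$ after*

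$$T=O\left(\Delta\Big(\frac{\mathcal L_0}{\varepsilon^2}+\frac{\mathcal L_1}{\varepsilon}\Big)\Big(1+\frac{\tilde\sigma^2}{\varepsilon^2}\Big)\right) \tag{12}$$

*outer steps. Here $b=128\beta$ is $O(\lambda\delta^{1/2})$ for the forward estimator and $O(\lambda\delta^{2/3})$ for the symmetric one. In particular:*

- ***Deterministic case*** *($\tilde\sigma=0$, and more generally $\tilde\sigma\le\varepsilon$):* $\ T=O\big(\frac{\mathcal L_0\Delta}{\varepsilon^2}+\frac{\mathcal L_1^2\Delta}{\mathcal L_0}\big)$.
- ***Stochastic case*** *($\tilde\sigma\ge\varepsilon$):* $\ T=O\big(\Delta\tilde\sigma^2\max\big(\frac{\mathcal L_0}{\varepsilon^4},\frac{\mathcal L_1^4}{\mathcal L_0^3}\big)\big)$.

The parameters are $\nu$ as in (10) and, with $s=\sqrt2\,\tilde\sigma$,

$$\tau=\frac\varepsilon4+32\beta,\qquad c=\tau+\frac{16s^2}{\tau},\qquad \gamma=\frac{\tau}{2(\mathcal L_0+\mathcal L_1\tau)}. \tag{13}$$

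**Sketch of the proof.** Whatever the size of the gradient, one step decreases $F$ in expectation by at least $\frac{3\gamma\tau}{32c}\big(\|\nabla F(\theta_t)\|-3\tau\big)$. Summing over $t$ gives the result. See Appendix A.4 and A.5.

**Relation to the original statement.** This is Theorem 1 of Chayti and Jaggi, with two conventions of their proof made explicit.

1. The constants $\mathcal L_0,\mathcal L_1$ are those of $F$, as their convergence argument assumes. They need not equal the single-task constants $\ell_0,\ell_1$.
2. The stochastic formula applies when $\varepsilon\le\tilde\sigma$. This includes the range of the theorem they cite, which assumes noise level at least $1$ and $\varepsilon\le0.1$. Bound (12) covers every $\varepsilon$.

Appendix B shows that the stated rates fail without either convention, even with exact meta-gradients.

Their companion result for SGD follows from Propositions 2 and 3 by the standard argument (Ghadimi and Lan, 2013; Ajalloeian and Stich, 2020). Since SGD steps are unbounded, we state it for mean-square inner precision, which includes deterministic precision $\delta$.

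**Theorem 2 (FO-B-MAML with SGD).** *Under the same assumptions, suppose that $\mathbb E\|\tilde z_\alpha-z_\alpha\|^2\le\delta^2$ in (4) and that $\nabla F$ is $\mathcal L$-Lipschitz, with $\mathcal L>0$. Replace (5) by $\theta_{t+1}=\theta_t-\eta g_t$, where $\eta=\varepsilon^2/\big(4\mathcal L(\varepsilon^2+2s^2)\big)$. Then $\mathbb E\|\nabla F(\bar\theta)\|\le\varepsilon+2\beta$ after $O\big(\frac{\mathcal L\Delta}{\varepsilon^2}+\frac{\mathcal L\Delta\tilde\sigma^2}{\varepsilon^4}\big)$ outer steps.*

**Comparison of the proofs.**

| Step | Chayti and Jaggi | This paper |
|---|---|---|
| Meta-gradient | Implicit function theorem, then differentiation in $\nu$ | Identity (6) |
| Forward bias and smoothness | Two separate computations | Two substitutions in (8) |
| Symmetric bias | Three derivatives of $\nu\mapsto z_\nu$ | The forward bound at $\pm\nu$, then (8) |
| Deterministic rate | Two regimes, exact gradients | Inequality (17), bias included |
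| Stochastic rate | Outside theorem for unbiased bounded noise | The same inequality |

## 6 General Discussion

**Extension.** The outer argument uses (11) only for $\|\theta'-\theta\|\le\gamma\le1/(2\mathcal L_1)$, and uses the estimator only through (16). It therefore applies to clipped SGD with any such biased oracle, under the usual local form of $(\mathcal L_0,\mathcal L_1)$-smoothness.

**Limitations.** Like the original theorem, ours counts outer steps and uses parameters that depend on the problem constants. We do not analyze the cost of the inner solver, and we have not optimized numerical constants.

## 7 Conclusion

The convergence of FO-B-MAML rests on two elementary facts. A difference of perturbed minimizers solves a linear system close to the one defining the meta-gradient. A clipped step makes expected progress that is linear in the gradient norm, up to a fixed tolerance.

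## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- E. M. Chayti and M. Jaggi. A new first-order meta-learning algorithm with convergence guarantees. *TMLR*, 2026. arXiv:2409.03682.
- L. Chen, J. Li, E. M. Chayti and J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937, 2025.
- T. El Bakkali El Kadi, S. Chezhegov, A. Beznosikov, S. Horváth and E. Gorbunov. High-probability convergence of clipped SGD under heavy-tailed noise and $(L_0,L_1)$-smoothness. arXiv:2505.20817, 2025 (revised version).
- C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
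- A. Koloskova, H. Hendrikx and S. U. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*, 2023.
- J. Kwon, D. Kwon, S. Wright and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
- A. Laborieux, M. Ernoult, B. Scellier, Y. Bengio, J. Grollier and D. Querlioz. Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. arXiv:2101.05536, 2021.
- Y. Liang and L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
- A. Rajeswaran, C. Finn, S. Kakade and S. Levine. Meta-learning with implicit gradients. *NeurIPS*, 2019.
- B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.*, 2017.
- R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *ICML*, 2019.
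- B. Zhang, J. Jin, C. Fang and L. Wang. Improved analysis of clipping algorithms for non-convex optimization. *NeurIPS*, 2020.
- J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.
- N. Zucchet, S. Schug, J. von Oswald, D. Zhao and J. Sacramento. A contrastive rule for meta-learning. *NeurIPS*, 2022.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

The optimality condition for $x$ is $\nabla\hat f_i(x)+\lambda x=\lambda\theta-\alpha\nabla f_i(x)$. Subtract the one for $y$. By the fundamental theorem of calculus, the left sides differ by $H[x,y](x-y)$. This is (6).

Write $z'=\phi^\star_{i,0}(\theta')$. With $\alpha=\alpha'=0$, identity (6) gives

$$z'-z=\lambda H[z',z]^{-1}(\theta'-\theta),\qquad\text{so}\qquad\|z'-z\|\le\tfrac\lambda\mu\|\theta'-\theta\|. \tag{14}$$

As $\theta'\to\theta$ we have $H[z',z]\to H_i(z)$. Hence $\phi^\star_{i,0}$ has Jacobian $\lambda H_i(z)^{-1}$, and the chain rule gives the first line of (7). The other two lines are (6) with $\theta'=\theta$ and $(\alpha,\alpha')=(\nu,0)$ or $(\nu,-\nu)$.

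Finally, $H_i(z)\nabla F_i(\theta)=\lambda\nabla f_i(z)$ implies

$$A\big(\lambda A^{-1}q-\nabla F_i(\theta)\big)=\lambda\big(q-\nabla f_i(z)\big)-\big(A-H_i(z)\big)\nabla F_i(\theta).$$

Taking norms gives (8). ∎

### A.2 Proof of Proposition 2

By (6), $\|z_{\pm\nu}-z\|\le\rho|\nu|$. Thus every point at which (7) evaluates $H_i$ or $\nabla f_i$ lies within $\rho|\nu|$ of $z$. Recall that $\|\nabla F_i\|\le\lambda\rho$.

**Forward estimator.** For either sign of $\nu$, (7) and (8) give

$$\|g^{\rm For}_\nu-\nabla F_i(\theta)\|\le\tfrac\lambda\mu(L_1+\rho\hat L_2)\,\rho|\nu|=\lambda C_1|\nu|.$$

**Symmetric estimator.** Let $m=\frac12(z_\nu+z_{-\nu})$. By (3),

$$m-z=\frac{\nu}{2\lambda}\big(g^{\rm For}_{-\nu}-g^{\rm For}_\nu\big),$$

so the forward bound at $\pm\nu$ gives $\|m-z\|\le C_1\nu^2$.

Let $X$ be a random point of the segment $[z_{-\nu},z_\nu]$ with mean $m$. Let $\Psi$ be a $p$-Lipschitz map with $p'$-Lipschitz derivative. Averaging the first-order Taylor expansion of $\Psi$ at $z$ gives

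$$\|\mathbb E\Psi(X)-\Psi(z)\|\le p\|m-z\|+\tfrac{p'}2\,\mathbb E\|X-z\|^2\le\big(pC_1+\tfrac12p'\rho^2\big)\nu^2. \tag{15}$$

In the last line of (7), the vector is $\mathbb E\nabla f_i(X)$ with $X$ uniform on the two endpoints. The matrix being inverted is $\mathbb EH_i(X)$ with $X$ uniform on the segment. Apply (15) with $(p,p')=(L_1,L_2)$ and $(\hat L_2,\hat L_3)$ respectively, and substitute in (8):

$$\|g^{\rm Sym}_\nu-\nabla F_i(\theta)\|\le\frac{\lambda\nu^2}{\mu}\Big((L_1+\rho\hat L_2)C_1+\tfrac12\rho^2(L_2+\rho\hat L_3)\Big)=\lambda C_2\nu^2 .\qquad∎$$

### A.3 Proof of Proposition 3

Take $A=H_i(z')$ and $q=\nabla f_i(z')$ in (8), so that $\lambda A^{-1}q=\nabla F_i(\theta')$. The right side of (8) is at most $\big(\lambda L_1+\hat L_2\|\nabla F_i(\theta)\|\big)\|z'-z\|$, and (14) gives the bound for $F_i$.

Now average over $i$. Using $\|\nabla F_i\|\le\lambda\rho$ gives the constant $\mathcal L$. Using $\frac1M\sum_i\|\nabla F_i\|\le\|\nabla F\|+\zeta$, which follows from Assumption 4 and Cauchy–Schwarz, gives (11). ∎

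### A.4 One clipped step

**Lemma 1.** *Let $v$ be a fixed vector, and let*

$$g=v+\xi+e,\qquad \mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le s^2,\qquad\mathbb E\|e\|\le\beta, \tag{16}$$

*where $\xi$ and $e$ may be dependent. Suppose $c\ge s$. Put $a=\|v\|$, $w=\min(1,a/c)$ and $\kappa=s^2/c^2+2\beta/c$. Then*

$$\mathbb E\langle v,U(g)\rangle\ge a\Big(\frac w2-\kappa\Big),\qquad \mathbb E\|U(g)\|^2\le w+\kappa .$$

**Proof.** Let $x=v+\xi$ and $N(\cdot)=\max(c,\|\cdot\|)$. Then $w=a/N(v)$ and $|N(x)-N(v)|\le\|\xi\|$. Since $\mathbb E\xi=0$,

$$\mathbb E\langle v,U(x)\rangle=\mathbb E\frac{a^2}{N(x)}+\mathbb E\left[\langle v,\xi\rangle\Big(\frac1{N(x)}-\frac1{N(v)}\Big)\right]\ge\frac{aw}2-\frac{as^2}{c^2}.$$

For the first term we used Jensen's inequality and $\mathbb EN(x)\le N(v)+s\le2N(v)$. For the second we used $|1/N(x)-1/N(v)|\le\|\xi\|/c^2$. Also,

$$\mathbb E\|U(x)\|^2\le\min\Big(1,\frac{a^2+s^2}{c^2}\Big)\le w+\frac{s^2}{c^2}.$$

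The map $cU$ is the Euclidean projection onto a ball, so $\|U(g)-U(x)\|\le\|e\|/c$. Since $\|U\|\le1$, replacing $x$ by $g$ changes the two expectations by at most $a\beta/c$ and $2\beta/c$ respectively. ∎

### A.5 Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the history up to $\theta_t$. Put $v=\nabla F(\theta_t)$ and use the notation of Lemma 1. Steps have length at most $\gamma$, so $F(\theta_t)$ and $\nabla F(\theta_t)$ are bounded random variables.

**The estimator satisfies (16).** Let $\xi$ and $e$ be the batch means of $\nabla F_i(\theta_t)-v$ and of $\tilde g_i-\nabla F_i(\theta_t)$. Corollary 1 gives $\mathbb E_t\|e\|\le\beta$. If $B=M$, then $\xi=0$. Otherwise $\mathbb E_t\xi=0$, and the variance formula for sampling without replacement gives

$$\mathbb E_t\|\xi\|^2\le\frac{M-B}{B(M-1)}\,\zeta^2\le2\tilde\sigma^2=s^2 .$$

**One step.** The parameters (13) satisfy

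$$c\ge\max(\tau,s),\qquad\kappa\le\frac{\tau}{8c},\qquad\gamma(\mathcal L_0+\mathcal L_1a)\le\frac{\tau+a}2 .$$

The middle inequality holds because $s^2/c$ and $2\beta$ are each at most $\tau/16$. Moreover, $w$ is a nondecreasing function of $a$ that equals $\tau/c$ at $a=\tau$. Hence, for every $a\ge0$,

$$w\,(a-\tau)\ge\frac\tau c\,(a-\tau).$$

Integrate (11) along the step, apply Lemma 1, and use these inequalities:

$$\begin{aligned}
\mathbb E_tF(\theta_{t+1})-F(\theta_t)
&\le-\gamma\,\mathbb E_t\langle v,U(g_t)\rangle+\frac{\gamma^2}2(\mathcal L_0+\mathcal L_1a)\,\mathbb E_t\|U(g_t)\|^2\\
&\le-\gamma a\Big(\frac w2-\kappa\Big)+\frac\gamma4(a+\tau)(w+\kappa)\\
&=\frac\gamma4\Big[-w(a-\tau)+\kappa(5a+\tau)\Big]\\
&\le\frac{\gamma\tau}{4c}\Big[-(a-\tau)+\frac{5a+\tau}8\Big]
=-\frac{3\gamma\tau}{32c}\,(a-3\tau).
\end{aligned} \tag{17}$$

**Summation.** Take expectations and sum over $t<T$:

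$$\mathbb E\|\nabla F(\bar\theta)\|\le3\tau+\frac{32\,c\,\Delta}{3\gamma\tau T}.$$

The right side is at most $4\tau=\varepsilon+128\beta$ as soon as

$$T\ge\frac{32\,c\,\Delta}{3\gamma\tau^2}=\frac{64}3\,\Delta\Big(\frac{\mathcal L_0}{\tau^2}+\frac{\mathcal L_1}\tau\Big)\Big(1+\frac{16s^2}{\tau^2}\Big).$$

Since $\tau\ge\varepsilon/4$, this proves (12). The two listed cases follow because a weighted geometric mean is at most the larger of its terms:

$$\frac{\mathcal L_1}{\varepsilon}=\Big(\frac{\mathcal L_0}{\varepsilon^2}\Big)^{1/2}\Big(\frac{\mathcal L_1^2}{\mathcal L_0}\Big)^{1/2},\qquad\frac{\mathcal L_1}{\varepsilon^3}=\Big(\frac{\mathcal L_0}{\varepsilon^4}\Big)^{3/4}\Big(\frac{\mathcal L_1^4}{\mathcal L_0^3}\Big)^{1/4}.\qquad∎$$

### A.6 Proof of Theorem 2

Decomposition (16) holds as above, and Minkowski's inequality now gives $\mathbb E_t\|e\|^2\le\beta^2$. The step size satisfies $\mathcal L\eta\le\frac14$ and $4\mathcal L\eta s^2\le\varepsilon^2/2$. Therefore

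$$\mathbb E_tF(\theta_{t+1})-F(\theta_t)\le-\eta(a^2-a\beta)+\mathcal L\eta^2(a^2+s^2+\beta^2)\le-\frac\eta4\Big(a^2-3\beta^2-\frac{\varepsilon^2}2\Big).$$

Summing gives $\mathbb E\|\nabla F(\bar\theta)\|^2\le\varepsilon^2+3\beta^2$ once $T\ge8\Delta/(\eta\varepsilon^2)=32\mathcal L\Delta(\varepsilon^2+2s^2)/\varepsilon^4$. Jensen's inequality finishes the proof. ∎

## Appendix B: Why the two conventions are needed

This appendix is not used in the proofs above. We work in dimension one with exact meta-gradients, so $b=0$.

**Proposition 4.** *Let $0<\varepsilon\le1/12$, $\gamma,c>0$ and $\theta_0=0$. There is $\omega>0$ such that $F(\theta)=-\frac{2\varepsilon}\omega\sin(\omega\theta)$ has $|F''|\le4\pi$ and $\Delta\le2$, while the iterates (5) with $g_t=F'(\theta_t)$ satisfy $|F'(\theta_t)|>\varepsilon$ for all $t\le\varepsilon^{-2}$.*

**Proof.** The first step has length $h=\gamma\min(1,2\varepsilon/c)$, and no step is longer.

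If $h\le\varepsilon$, take $\omega=\varepsilon$. For $t\le\varepsilon^{-2}$ we have $|\omega\theta_t|\le1$, so $|F'(\theta_t)|\ge2\varepsilon\cos1>\varepsilon$.

If $h>\varepsilon$, take $\omega=2\pi\lfloor h/\varepsilon\rfloor/h\in[\pi/\varepsilon,2\pi/\varepsilon]$. Then $h$ is a period of $F$, so $\theta_t=th$ and $|F'(\theta_t)|=2\varepsilon$ for all $t$.

In both cases $|F''|\le2\varepsilon\omega\le4\pi$ and $\Delta=2\varepsilon/\omega\le2$. ∎

**Single-task constants do not suffice.** Let $M=B=2$, $\lambda=1$ and $\psi(\theta)=\theta+2F(\theta)$, so that $\psi'\in[\frac23,\frac43]$. Define

$$f_1(\phi)=\phi,\qquad f_2(\phi)=-\phi,\qquad \hat f_1'(\phi)=\psi^{-1}(\phi)-\phi,\qquad\hat f_2=0 .$$

The inner solutions are $\psi(\theta)$ and $\theta$, so the meta-objective is $F$. Assumptions 1, 2 and 4 hold with $\mu=\hat L_1=\frac12$, $\hat L_2=27\pi$, $L_0=1$, $L_1=\varepsilon$ and $\zeta=2$. Thus $\ell_0=4\varepsilon$ and $\ell_1=108\pi$. Substituting these for $\mathcal L_0,\mathcal L_1$ in the deterministic formula would promise $O(\varepsilon^{-1})$ steps. Proposition 4 shows that at least $\varepsilon^{-2}$ are needed.

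**The stochastic formula fails when $\tilde\sigma$ is much smaller than $\varepsilon$.** Take two identical tasks with $\hat f_i=0$ and $f_i=F$, and let $B=1$. Then (11) holds with $(\mathcal L_0,\mathcal L_1)=(4\pi,0)$, and Assumption 4 holds with $\zeta=\varepsilon^2$, so $\tilde\sigma>0$. The stochastic formula would promise $O(1)$ steps, which again contradicts Proposition 4.
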